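\documentclass[12pt]{elsarticle}

\usepackage[reqno]{amsmath}
\usepackage{amsthm,amsfonts,amssymb}
\usepackage[inner=30mm,outer=25mm,top=30mm,bottom=30mm]{geometry}

\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Ex}{Example}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\ZZ}{\Z_{p^r}}
\newcommand{\R}{{\mathcal R}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\mass}{\mathrm{mass}}

\begin{document}

\begin{frontmatter}

\title{Convolutional codes over integer residue rings can list decode erasures better than all linear codes over fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a convolutional code is used over an erasure channel with delay constraint $T$, the receiver outputs a list of candidates for the oldest unknown message block. We show that $\ZZ$ can be a better alphabet for this task than any finite field. For every prime $p$ and every $r\geq 2$ we construct channels, with packet length exponential in $T$, on which a code over $\ZZ$ always recovers $r-1$ of the $r$ digits of a symbol. On the same channels every linear code over a finite field, of any rate and memory, recovers on average only $O(T^{-1+1/p})$ symbols. For large $T$ the worst-case list size is therefore at most $p$ over $\ZZ$, and $p^r$ over $\F_{p^r}$ at the same rate. It also follows that streaming codes that are linear over a field can miss the optimal rate by a factor $\Omega(T^{1-1/p})$. On no channel can these two gaps exceed an $r$-th power and a factor $T+1$, respectively. For a related family of channels we determine asymptotically how much information additive codes over any finite abelian group can recover. By this measure, one group is at least as good an alphabet as another on all channels if and only if it contains a copy of the other.
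\end{abstract}

\begin{keyword}
Convolutional codes \sep finite rings \sep erasure channel \sep list decoding \sep streaming codes
\end{keyword}

\end{frontmatter}

\section{Introduction}

Convolutional codes suit the erasure channel well, because lost symbols can be recovered by linear algebra in a window that slides along the stream \cite{TRS}. In many applications each message block is due at most $T$ time instants after it was sent. For the usual models with bursts and isolated erasures, the best rate under such a delay constraint is attained by linear codes over finite fields \cite{MS,Fong,KK}.

Convolutional codes over $\ZZ$ go back to Massey and Mittelholzer \cite{MM}, who had phase modulation in mind. Lieb, Napp and Pinto \cite{LNP} brought them to the erasure channel with a delay constraint. When the erased symbols cannot be determined in time, their decoder computes a list of candidates, one $p$-adic digit after the other. This raises the question of whether a ring can ever give shorter lists than a field. Earlier comparisons suggest that it cannot. The Hamming distance of a block code over $\ZZ$ is that of an associated code over $\Z_p$ \cite{NS}. A free noncatastrophic convolutional code has a maximum distance profile exactly when its projection modulo $p$ has one \cite{NPR}, see also \cite{AGLR}. In network coding, no ring gives a larger linear capacity than a field of the same size \cite{CZ}.

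In this paper we show that rings can nevertheless win by an unbounded factor. For $r\geq2$ we give channels on which a code over $\ZZ$ of rank one always leaves at most $p$ candidates for the message block that is due. Every linear code over every finite field recovers, on average, only $O(T^{-1+1/p})$ symbols of that block, even if its symbols are arbitrarily long vectors (Theorem~\ref{thm:fields}). For large $T$, a code over $\F_{p^r}$ usually recovers nothing at all.

We then compare all finite abelian groups $A$ as alphabets. For integers $a\mid m$ we give channels on which the best additive code over $A$ recovers
$$
\log|aA/mA|+O(T^{-1/4})\log|A|
$$
bits, with a constant that does not depend on $A$ (Theorem~\ref{thm:groups}). It follows that $A'$ is at least as good as $A$ on all channels if and only if $A$ embeds in $A'$.

Our results also apply to exact recovery by arbitrary causal codes. Nonlinear codes are known to beat linear ones in networks with many sources and receivers \cite{DFZ,BKL}. We show that this happens for a single stream and a single receiver, by a factor $\Omega(T^{1-\varepsilon})$ for every $\varepsilon>0$, and that the factor never exceeds $T+1$.

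Both the list and the delay are needed. Additive codes over rings gain nothing over codes over fields for unique decoding, and nothing over large fields when $T=0$. Our channels are designed for the separation. Their packets have length exponential in $T$ and the constants are large, so we make no claim about practical parameters or about independent erasures. The unbounded factors are obtained at low rate, while the gap between list sizes $p$ and $p^r$ persists at rates close to one.

The upper bound combines two known methods. The first is the rank method of Razborov \cite{Raz}, as used for linear secret sharing in \cite{BBPT}, together with the idea of Pitassi and Robere \cite{PR} of deriving the required matrices from Nullstellensatz lower bounds. We adapt it from ranks to orders of abelian groups. That method needs sets of symbols that reveal nothing about the message, and a code is under no such obligation. Here the delay helps: a few symbols cannot be informative about all of the last $T+1$ message blocks. This second argument is that of Katz and Trevisan for locally decodable codes \cite{KT}. The choice of the channels was suggested by the divisibility conditions with which Hutchinson and Cz\'edli \cite{HC} distinguish lattices of submodules.

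The paper is organized as follows. Section 2 fixes the model. In Section 3 we define the channels, give a decoding algorithm and work out an example. Section 4 contains the general upper bound, which we apply in Section 5 to compare alphabets. In Section 6 we show that the gaps found cannot be much larger.

\section{Preliminary results}

Alphabets and message groups are finite abelian groups, unless we say otherwise, and logarithms are to base $2$. For a finite abelian group $B$ and an integer $\lambda\geq0$, let $B[\lambda]=\{b\in B:\lambda b=0\}$. Since $|B/\lambda B|=|B[\lambda]|$, we have
\begin{equation}\label{eq:mono}
|B'/\lambda B'|\leq|B/\lambda B|\quad\text{for every subgroup } B'\subseteq B.
\end{equation}

\begin{Def}
Let $A$ and $U$ be groups and let $P$ be a set of $n$ positions. An {\bf encoder} of length $n$ over the {\bf alphabet} $A$, with {\bf message group} $U$, is a sequence $G=(G^0,G^1,\dots)$ of homomorphisms $U\to A^P$. It maps the message blocks $u^0,u^1,\ldots\in U$ to the packets
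$$
w^j=\sum_{l=0}^{j}G^lu^{j-l}\in A^P,\qquad j\geq0.
$$
The alphabet has {\bf field type} if it is a direct sum of additive groups of finite fields.
\end{Def}

A generator matrix in $\ZZ[D]^{k\times n}$ is an encoder with $A=\ZZ$ and $U=\ZZ^k$. Encoders over alphabets of field type include all linear encoders over finite fields, with scalar or vector symbols, and direct sums of such encoders over different fields.

As in \cite{LNP}, the receiver knows everything that was sent before some instant and may wait $T$ further instants. After subtracting the contribution of the known blocks, we may take that instant to be $0$.

\begin{Def}
A {\bf pattern} is a set $R\subseteq\{0,\dots,T\}\times P$. The symbols $w^j_g$ with $(j,g)\in R$ are received and the others are erased. A {\bf channel} with delay $T$ is a nonempty set $\R$ of patterns. The {\bf list} of $G$ for $R$ is the subgroup
$$
L_G(R)=\{u^0\in U:\ \text{there are } u^1,\dots,u^T \text{ with } w^j_g=0 \text{ for all }(j,g)\in R\},
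$$
and the {\bf recovered information} is $I_G(R)=\log\,[U:L_G(R)]$. We put
$$
\capa(\R,A)=\max_G\,\min_{R\in\R}I_G(R),
$$
where $G$ runs over the encoders over $A$ with positions $P$ and any message group.
\end{Def}

Whatever was sent, the values of $u^0$ that agree with the received symbols form a coset of $L_G(R)$. The decoder of \cite{LNP} lists the candidates for the whole window. We count only the candidates for its first block, the one that is due at time $T$.

We shall use patterns that lie in a single packet. For $Z\subseteq P$ write $L_\tau(Z)$ and $I_\tau(Z)$ for the list and the information of the pattern $\{\tau\}\times Z$. For $v=(v_0,\dots,v_T)\in U^{T+1}$ and $g\in P$, put
$$
\varphi_g(v)=\sum_{l=0}^T(G^lv_l)_g,\qquad \pi_\tau(v)=v_\tau,\qquad M_\tau=\{v:\ v_l=0\text{ for } l>\tau\},
$$
and let $\varphi_Z=(\varphi_g)_{g\in Z}$. Taking $v_l=u^{\tau-l}$ for $l\le\tau$ shows that
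\begin{equation}\label{eq:list}
L_\tau(Z)=\pi_\tau(M_\tau\cap\ker\varphi_Z).
\end{equation}

\begin{Lem}\label{lem:chain}
For every pattern $R$ we have $I_G(R)\leq|R|\log|A|$. For every $Z\subseteq P$ we have
$$
\sum_{\tau=0}^TI_\tau(Z)\leq|Z|\log|A|.
$$
\end{Lem}

\begin{proof}
The group $L_G(R)$ is a projection of the kernel of a homomorphism $U^{T+1}\to A^R$, which gives the first bound. For the second, let $K_\tau=M_\tau\cap\ker\varphi_Z$ and $M_{-1}=K_{-1}=0$. By \eqref{eq:list}, $|L_\tau(Z)|=|K_\tau|/|K_{\tau-1}|$, and $|U|=|M_\tau|/|M_{\tau-1}|$. Hence
$$
I_\tau(Z)=\log|\varphi_Z(M_\tau)|-\log|\varphi_Z(M_{\tau-1})|,
$$
and the sum telescopes to $\log|\varphi_Z(M_T)|\leq|Z|\log|A|$.
\end{proof}

\section{A family of channels and a decoding algorithm}

Let $m\geq2$, $h\geq2$ and $T\geq1$, and let $a$ be a positive divisor of $m$. As set of positions we take
$$
P=\{g\in\Z_m[D]:\ \deg g\leq T\},\qquad n=m^{T+1}.
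$$

\begin{Def}
The channel $\R_h(a,m,T)$ consists of the patterns
$$
\{\tau\}\times\{g_1,\dots,g_h\}\qquad\text{with}\quad 0\leq\tau\leq T\quad\text{and}\quad g_1+\dots+g_h=aD^\tau,
$$
where the $g_i\in P$ need not be distinct. A {\bf random pattern} is obtained by choosing $\tau$ uniformly, and then $(g_1,\dots,g_h)$ uniformly among the tuples with sum $aD^\tau$. We write $\bar I(G)$ for the expected value of $I_G(R)$ on a random pattern.
\end{Def}

Let $\hat g(l)\in\{0,\dots,m-1\}$ be the integer that represents the coefficient of $D^l$ in $g$. For any alphabet $A$, the {\bf simplex encoder} has $U=A$ and
$$
w^j_g=\sum_{l=0}^{\min(j,T)}\hat g(l)\,u^{j-l}.
$$
For $A=\Z_m$ this is the generator matrix with one row whose entries are all the polynomials in $P$. Similar matrices over fields are used in \cite{LS} to obtain optimal column distances. The code is free of rank one. It is also observable, that is, it has a parity-check matrix, since it is defined by the equations $w_g(D)=g(D)w_1(D)$.

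To decode, the receiver adds the received symbols and outputs all $u\in A$ with
\begin{equation}\label{eq:dec}
au\equiv w^\tau_{g_1}+\dots+w^\tau_{g_h}\pmod{mA}.
\end{equation}

\begin{Lem}\label{lem:dec}
The output contains $u^0$, and the simplex encoder satisfies $I_G(R)\geq\log|aA/mA|$ for all $R\in\R_h(a,m,T)$. If $A=\ZZ$, $m=p^r$ and $a=p$, the output has $p$ elements and determines $u^0$ modulo $p^{r-1}$.
\end{Lem}

\begin{proof}
Modulo $m$, the integer $\sum_i\hat g_i(l)$ equals $a$ for $l=\tau$ and $0$ otherwise. So $u=u^0$ satisfies \eqref{eq:dec}. In particular, $L_G(R)$ lies in the kernel of the surjection $A\to aA/mA$, $u\mapsto au$. In the last case $mA=0$, and \eqref{eq:dec} gives $pu^0$.
\end{proof}

\begin{Ex}
Let $A=\Z_4$, $m=h=4$ and $a=T=\tau=2$. The polynomials $1+D^2$, $D+D^2$, $1+D$ and $2+2D$ have sum $2D^2$. The received symbols are
$$
u^2+u^0,\qquad u^1+u^0,\qquad u^2+u^1,\qquad 2u^2+2u^1.
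$$
Suppose that their values are $3,1,2,0$. Adding them gives $2u^0=2$, so the list is $\{1,3\}$. Both candidates occur, for $(u^0,u^1,u^2)=(1,0,2)$ and $(3,2,0)$. Now reduce the generator matrix modulo $2$ and use it over $\F_4$. Adding one constant to $u^0$, $u^1$ and $u^2$ then changes no received symbol, so the list is all of $\F_4$.
\end{Ex}

Of course, another code over $\F_4$ could handle this one pattern. We have to show that no code over a field handles most patterns at once.

\section{An upper bound on the recovered information}

Let $E=\{(i,j):1\leq i<j\leq h\}$ be the edge set of the complete graph on $h$ vertices, and let $E_i$ be the set of edges at the vertex $i$. For a group $B$ and $z\in B^E$, define $\partial z\in B^h$ by
$$
(\partial z)_i=\sum_{j<i}z_{(j,i)}-\sum_{j>i}z_{(i,j)}.
$$
This entry depends only on the restriction of $z$ to $E_i$. The image of $\partial$ consists of the vectors with sum zero.

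Fix {\bf charges} $c_1,\dots,c_h\in\Z_m$ with sum $a$. If $a\neq m$, the system $\partial z=c$ has no solution. We shall use integer weights on $\Z_m^E$ that look locally as if they were carried by solutions. In proof complexity such weights are called designs, see \cite{BR}.

\begin{Def}
Let $s,t\geq1$ be integers. A vector $\beta\in\Z_m^{E_i}$ is {\bf good} at $i$ if $(\partial\beta)_i=c_i$ and $\beta$ has at most $s$ nonzero entries. A {\bf violation} at $i$ is a pair $(F,\beta)$ with $E_i\subseteq F\subseteq E$, $|F\setminus E_i|<t$ and $\beta\in\Z_m^F$, such that $\beta|_{E_i}$ is not good at $i$. For $\mu:\Z_m^E\to\Z$, any $F\subseteq E$ and any $\beta\in\Z_m^F$, put
$$
\mu[F,\beta]=\sum_{z:\ z|_F=\beta}\mu(z),\qquad\mass(\mu)=\sum_z\mu(z).
$$
The {\bf defects} of $\mu$ at $i$ are the integers $\mu[F,\beta]$, where $(F,\beta)$ is a violation at $i$.
\end{Def}

\begin{Lem}\label{lem:main}
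Let $G$ be an encoder over $A$ with positions $P$ and message group $U$. Let $\alpha\geq1$, $\lambda\geq0$ and $h_0\geq0$ be integers, and let $\mu,\nu:\Z_m^E\to\Z$ satisfy the following conditions.
\begin{itemize}
\item[(a)] $\mass(\mu)$ is coprime to $|U|$, and $\mass(\nu)=0$.
\item[(b)] All defects of $\mu$ are divisible by $\alpha$, and at most $h_0$ vertices have a nonzero defect.
\item[(c)] $\nu[F,\beta]=-\lambda\,\mu[F,\beta]$ for every violation $(F,\beta)$.
\end{itemize}
Put $\ell=(m-1)|E|$. Then, on the channel $\R_h(a,m,T)$ and for every integer $d\geq2$,
$$
\Big(1-\frac1d\Big)^{\ell}\,\bar I(G)\ \leq\ h_0\log|\alpha A/\lambda\alpha A|+h\left(\frac{\ell^t}{d^t}+\frac{(hmd)^s}{T+1}\right)\log|A|.
$$
\end{Lem}

\begin{proof}
Let $S=E\times(\Z_m\setminus\{0\})$, $X=\{1,\dots,d\}^S$ and $N=|X|=d^\ell$. A point $x\in X$ consists of blocks $x_e\in X_0=\{1,\dots,d\}^{\Z_m\setminus\{0\}}$, one for each edge $e$. For $\xi,\eta\in X_0$ put $\gamma(\xi,\eta)=0$ if $\xi=\eta$, and $\gamma(\xi,\eta)=b$ if $\xi$ and $\eta$ differ exactly in the coordinate $b$. In all other cases $\gamma(\xi,\eta)$ is undefined.

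\medskip
\noindent{\bf Step 1: two families of sets of positions.}
Choose $\tau\in\{0,\dots,T\}$ and polynomials $\rho_e(\xi)\in P$, for $e\in E$ and $\xi\in X_0$, uniformly and independently. For $x\in X$ let $\rho(x)=(\rho_e(x_e))_{e\in E}$ and
$$
g_i(x)=c_iD^\tau-(\partial\rho(x))_i,\qquad R(x)=\{g_1(x),\dots,g_h(x)\}.
$$
For fixed $x$, the vector $\partial\rho(x)$ is uniform among the vectors with sum zero. So $\{\tau\}\times R(x)$ is a random pattern, and
\begin{equation}\label{eq:ER}
\mathbb E\,I_\tau(R(x))=\bar I(G).
\end{equation}

Note that $g_i(x)$ depends on $x$ only through the blocks $x_e$ with $e\in E_i$. For $y\in X$ let
$$
Z(y)=\{g_i(x):\ 1\le i\le h,\ x\in X,\ (\gamma(x_e,y_e))_{e\in E_i}\text{ is defined and good at } i\}.
$$
Here $(x_e)_{e\in E_i}$ differs from $(y_e)_{e\in E_i}$ in at most $s$ of its $(h-1)(m-1)$ coordinates. Hence $|Z(y)|\leq h(hmd)^s$.

For fixed $y$, the set $Z(y)$ is independent of $\tau$. To see this, put $\rho'_e(\xi)=\rho_e(\xi)-\gamma(\xi,y_e)D^\tau$ when $\gamma(\xi,y_e)$ is defined, and $\rho'_e(\xi)=\rho_e(\xi)$ otherwise. The family $\rho'$ is uniform and independent of $\tau$. If $\beta=(\gamma(x_e,y_e))_{e\in E_i}$ is good at $i$, then
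$$
g_i(x)=\big(c_i-(\partial\beta)_i\big)D^\tau-(\partial\rho'(x))_i=-(\partial\rho'(x))_i.
$$
Thus $Z(y)$ is a function of $\rho'$ alone, and Lemma~\ref{lem:chain} gives
\begin{equation}\label{eq:EZ}
\mathbb E\,I_\tau(Z(y))\leq\frac{h(hmd)^s}{T+1}\log|A|.
\end{equation}

By \eqref{eq:ER} and \eqref{eq:EZ}, it suffices to prove for all $\tau$ and $\rho$ that
\begin{equation}\label{eq:goal}
\Big(1-\frac1d\Big)^{\ell}\sum_{x\in X}I_\tau(R(x))\leq\sum_{y\in X}I_\tau(Z(y))+Nh_0\log|\alpha A/\lambda\alpha A|+Nh\frac{\ell^t}{d^t}\log|A|.
\end{equation}
From now on $\tau$ and $\rho$ are fixed, $M=M_\tau$ and $\pi=\pi_\tau$. We shall turn messages that vanish on the sets $Z(y)$ into messages that vanish on the sets $R(x)$.

\medskip
\noindent{\bf Step 2: operators on functions on $X$.}
Let $f$ be a function from $X$ to a group. For $\sigma\in S$, let $(J_\sigma f)(x)$ be the sum of $f(y)$ over the $d$ points $y$ that agree with $x$ outside the coordinate $\sigma$. The function $J_\sigma f$ does not depend on that coordinate. The operators $J_\sigma$ commute with each other and with homomorphisms applied to the values. Put $J_{(e,0)}=0$. For $F\subseteq E$ and $\beta\in\Z_m^F$ define
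$$
\Lambda_\beta=\prod_{e\in F}\big(1-J_{(e,\beta_e)}\big),\qquad\text{and let}\qquad\Lambda_\mu=\sum_{z\in\Z_m^E}\mu(z)\Lambda_z.
$$
Define $\Lambda_\nu$ in the same way. Up to sign, $(\Lambda_\beta f)(x)$ is the sum of $f(y)$ over the points $y$ with $\gamma(x_e,y_e)=\beta_e$ for $e\in F$ and $y_e=x_e$ for $e\notin F$.

Consider the groups
\begin{align*}
K&=\{f\in U^X:\ J_\sigma f=0\text{ for all }\sigma\in S\},\\
V&=\{v\in M^X:\ \pi v\in K,\text{ and }\varphi_g(v(y))=0\text{ for all }y\in X,\ g\in Z(y)\}.
\end{align*}
On $K$, the operator $\Lambda_\mu$ is multiplication by $\mass(\mu)$, and $\Lambda_\nu$ is zero. By \eqref{eq:list}, $\pi V=K\cap\prod_yL_\tau(Z(y))$. Therefore
\begin{equation}\label{eq:indexV}
\log\,[K:\pi V]\leq\sum_{y\in X}I_\tau(Z(y)).
\end{equation}

Define $\Gamma_i:M^X\to A^X$ by $(\Gamma_if)(x)=\varphi_{g_i(x)}(f(x))$. If $e\notin E_i$, then $\Gamma_i$ commutes with every $J_{(e,b)}$, because $g_i(x)$ does not depend on $x_e$. Moreover,
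\begin{equation}\label{eq:good}
\Gamma_i\Lambda_\beta v=0\qquad\text{if }v\in V\text{ and }\beta\in\Z_m^{E_i}\text{ is good at } i.
\end{equation}
Indeed, the value at $x$ is, up to sign, a sum of terms $\varphi_{g_i(x)}(v(y))$ with $g_i(x)\in Z(y)$.

\medskip
\noindent{\bf Step 3: only the defects matter.}
Let $Q\subseteq A^X$ be the subgroup generated by the functions that are independent of some $t$ of the $\ell$ coordinates. It is a sum of at most $\ell^t$ subgroups of order $|A|^{N/d^t}$, so
\begin{equation}\label{eq:Q}
\log|Q|\leq N\frac{\ell^t}{d^t}\log|A|.
\end{equation}
Fix $i$ and $v\in V$. In each $\Lambda_z$, multiply out the factors with $e\notin E_i$. This gives
$$
\Gamma_i\Lambda_\mu v=\sum_{E_i\subseteq F\subseteq E}\ \sum_{\beta\in\Z_m^F}\mu[F,\beta]\,\Psi_{i,F,\beta}(v),
$$
where
$$
\Psi_{i,F,\beta}(v)=\Big(\prod_{e\in F\setminus E_i}\big(-J_{(e,\beta_e)}\big)\Big)\Gamma_i\Lambda_{\beta|_{E_i}}v.
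$$
The same formula holds for $\nu$. If $\beta|_{E_i}$ is good, then $\Psi_{i,F,\beta}(v)=0$ by \eqref{eq:good}. If $|F\setminus E_i|\geq t$, then $\Psi_{i,F,\beta}(v)\in Q$. The remaining pairs $(F,\beta)$ are the violations at $i$. By (b) we can define homomorphisms $\Phi_i:V\to A^X$ by
$$
\Phi_i=\sum_{(F,\beta)\text{ a violation at }i}\frac{\mu[F,\beta]}{\alpha}\,\Psi_{i,F,\beta},
$$
and at most $h_0$ of them are nonzero. Using (c), we obtain for all $v\in V$
\begin{equation}\label{eq:cong}
\Gamma_i\Lambda_\mu v\equiv\alpha\Phi_i(v),\qquad\Gamma_i\Lambda_\nu v\equiv-\lambda\alpha\Phi_i(v)\pmod Q.
\end{equation}

\medskip
\noindent{\bf Step 4: cancelling the defects.}
Let $\Phi=(\Phi_1,\dots,\Phi_h)$ and $H=\Phi(V)$. The group $H$ embeds in $A^{Nh_0}$. Let $V_1=\{v\in V:\alpha\Phi(v)\in\lambda\alpha H\}$. By \eqref{eq:mono}, applied to $\alpha H$,
\begin{equation}\label{eq:V1}
[V:V_1]=|\alpha H/\lambda\alpha H|\leq|\alpha A/\lambda\alpha A|^{Nh_0}.
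\end{equation}
Consider the groups
\begin{align*}
W&=\{f\in M^X:\ \pi f\in K,\text{ and }\Gamma_if\in Q\text{ for all }i\},\\
W_0&=\{f\in W:\ \Gamma_if=0\text{ for all }i\}.
\end{align*}
Clearly $[W:W_0]\leq|Q|^h$. Given $v\in V_1$, choose $v'\in V$ with $\alpha\Phi(v)=\lambda\alpha\Phi(v')$, and put $f=\Lambda_\mu v+\Lambda_\nu v'$. Then $\pi f=\mass(\mu)\,\pi v$, and $f\in W$ by \eqref{eq:cong}. By (a), multiplication by $\mass(\mu)$ permutes $\pi V_1$. Hence $\pi W\supseteq\pi V_1$, and
\begin{equation}\label{eq:upper}
[K:\pi W_0]\leq[K:\pi V]\cdot[V:V_1]\cdot|Q|^h.
\end{equation}
By \eqref{eq:indexV}, \eqref{eq:Q}, \eqref{eq:V1} and \eqref{eq:upper}, $\log\,[K:\pi W_0]$ is at most the right-hand side of \eqref{eq:goal}.

\medskip
\noindent{\bf Step 5: a lower bound for the same index.}
If $f\in W_0$, then $\pi f(x)\in L_\tau(R(x))$ for all $x$, by \eqref{eq:list}. Fix $x^*\in X$, and let $X^*$ be the set of points that differ from $x^*$ in every coordinate. The restriction map $K\to U^{X^*}$ is onto. Indeed, for $x\in X^*$ and $u\in U$, the function
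$$
y\longmapsto\prod_{\sigma\in S}\big(\mathbf 1_{\{y_\sigma=x_\sigma\}}-\mathbf 1_{\{y_\sigma=x^*_\sigma\}}\big)\cdot u
$$
lies in $K$, has the value $u$ at $x$, and vanishes on the rest of $X^*$. So $K/\pi W_0$ maps onto $\prod_{x\in X^*}U/L_\tau(R(x))$, and
$$
\sum_{x\in X^*}I_\tau(R(x))\leq\log\,[K:\pi W_0].
$$
For a uniform $x^*$, each $x$ lies in $X^*$ with probability $(1-1/d)^\ell$. Averaging over $x^*$ proves \eqref{eq:goal}.
\end{proof}

\section{Comparison of alphabets}

We first compare $\ZZ$ with fields. The two weight functions in the following proof come from familiar sources: the bijective pigeonhole principle \cite{BR} and Tseitin's equations modulo $m$ \cite{BGIP}. We verify the properties that we need.

\begin{Thm}\label{thm:fields}
Let $p$ be a prime and $r\geq2$. There is a constant $C=C(p,r)$ such that the following holds on the channel $\R_{4p}(p,p^r,T)$, for every $T\geq1$.
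\begin{itemize}
\item[(i)] The simplex encoder over $\ZZ$ has lists of size at most $p$. So it recovers at least $(1-1/r)\log|\ZZ|$ bits on every pattern.
\item[(ii)] Let $A$ be an alphabet without elements of order $p^2$, for instance one of field type. Then every encoder $G$ over $A$ satisfies
$$
\bar I(G)\leq C\,T^{-1+1/p}\log|A|.
$$
\end{itemize}
\end{Thm}

\begin{proof}
Part (i) is contained in Lemma~\ref{lem:dec}. For (ii), let $h=4p$ and $m=p^r$. Split $U$ and $A$ into their $p$-parts and their parts of order prime to $p$. The encoder and its lists split accordingly, and both sides of the inequality are additive. So it suffices to treat the case $pA=0$ and the case $p\nmid|U|$.

In both cases we apply Lemma~\ref{lem:main} with $\lambda=0$ and $\nu=0$. We shall find $\mu$ such that $t=(p-1)s$ and $h_0\log|\alpha A|=0$, where $s$ depends only on $p$. Take $d=\lceil(T+1)^{1/(s+t)}\rceil$. Then $2\leq d\leq2(T+1)^{1/(s+t)}$, and the lemma gives
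$$
\bar I(G)\leq2^\ell h\big(\ell^t+(2hm)^s\big)(T+1)^{-1+1/p}\log|A|,
$$
as required.

\medskip
\noindent{\bf Case 1: $pA=0$.}
Let $s=1$ and $t=p-1$. Give the first $p-1$ vertices the charge $-1$, the next $2p-1$ vertices the charge $1$, and the others the charge $0$. The charges have sum $p$. By a matching we mean a set of pairwise disjoint edges, each joining a vertex of charge $-1$ to a vertex of charge $1$. It has at most $p-1$ edges.

Choose integers $\omega_0=1,\omega_1,\dots,\omega_{p-1}$ with $k!\,\omega_k\equiv(-1)^k\pmod p$. For $Y\subseteq E$, let $\omega(Y)=\omega_{|Y|}$ if $Y$ is a matching, and $\omega(Y)=0$ otherwise. Identify subsets of $E$ with their indicator vectors in $\Z_m^E$. Put
$$
\mu(z)=\sum_{z\subseteq Y\subseteq E}(-1)^{|Y\setminus z|}\omega(Y)\qquad\text{for }z\subseteq E,
$$
and $\mu=0$ on all other vectors. Then $\mu$ is supported on matchings. By M\"obius inversion, $\sum_{z\supseteq Y}\mu(z)=\omega(Y)$. In particular, $\mass(\mu)=1$.

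The restriction of a matching to $E_i$ is good, unless $c_i=\pm1$ and the matching has no edge at $i$. So a nonzero defect can only occur at a vertex $i$ with $c_i=\pm1$, for a $0$--$1$ vector $\beta$ that vanishes on $E_i$. By inclusion and exclusion over $F\setminus E_i$, such a defect is an integer combination of the numbers
\begin{equation}\label{eq:php}
\sum_{z\supseteq Y,\ z\cap E_i=\emptyset}\mu(z)=\omega(Y)-\sum_{e\in E_i}\omega(Y\cup\{e\}),
\end{equation}
where $Y\subseteq E\setminus E_i$ and $|Y|\leq p-2$. The equality holds because a matching has at most one edge at $i$.

If $Y$ is not a matching, then \eqref{eq:php} is zero. If $Y$ is a matching with $k$ edges, then it can be extended by an edge at $i$ in $p-1-k$ or $2p-1-k$ ways, according to the charge of $i$. In both cases \eqref{eq:php} is congruent to $\omega_k+(k+1)\omega_{k+1}\equiv0$ modulo $p$. So we can take $\alpha=p$ and $h_0=h$, and then $\alpha A=0$.

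\medskip
\noindent{\bf Case 2: $p\nmid|U|$.}
Let $s=h-1$ and $t=(p-1)(h-1)$, and take any charges with sum $p$. Let $\zeta$ be a primitive complex $m$-th root of unity, let $\wt$ denote the Hamming weight, and put
$$
\mu(z)=\sum_{\chi\in\Z_m^h,\ \wt(\chi)<h/2}\zeta^{\langle\chi,\partial z-c\rangle}.
$$
Multiplying $\chi$ by a unit preserves its weight. So $\mu(z)$ is an algebraic integer fixed by the Galois group of $\mathbb Q(\zeta)$, and hence $\mu(z)\in\Z$.

Let $F\subseteq E$ with $|F|<h^2/4$. The graph with edge set $E\setminus F$ has a component with more than $h/2$ vertices, since otherwise every vertex would meet at least $h/2$ edges of $F$. We have $\langle\chi,\partial z\rangle=\sum_{(i,j)\in E}z_{(i,j)}(\chi_j-\chi_i)$. When we sum over the entries $z_e$ with $e\notin F$, only those $\chi$ survive that are constant on every component. Such a $\chi$ has weight less than $h/2$ if and only if it vanishes on the large component. The surviving $\chi$ therefore form a subgroup $\Omega_F$ of $\Z_m^h$, and
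$$
\mu[F,\beta]=m^{|E\setminus F|}\sum_{\chi\in\Omega_F}\zeta^{\langle\chi,\partial\beta-c\rangle},
$$
where $\beta$ is extended by zero. For $F=\emptyset$ we have $\Omega_F=0$. So $\mass(\mu)=m^{|E|}$, which is coprime to $|U|$.

Now let $(F,\beta)$ be a violation at $i$. Then $|F|<p(h-1)<h^2/4$, and $(\partial\beta)_i\neq c_i$ because $s=|E_i|$. The vertex $i$ is isolated in $E\setminus F$, so $\Omega_F$ contains the $i$-th unit vector. The character in the last sum is thus nontrivial on $\Omega_F$, and $\mu[F,\beta]=0$. So we can take $\alpha=1$ and $h_0=0$.
\end{proof}

In terms of list sizes, the theorem reads as follows.

\begin{Cor}\label{cor:lists}
Let $p$ be a prime, $r\geq2$ and $0<\varepsilon<1$, and let $T$ be large enough in terms of $p$, $r$ and $\varepsilon$.
\begin{itemize}
\item[(i)] For every encoder over an alphabet of field type with at most $p^r$ elements, a random pattern of $\R_{4p}(p,p^r,T)$ has $L_G(R)=U$ with probability at least $1-\varepsilon$.
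\item[(ii)] There is a channel with delay $T$ on which a free observable code over $\ZZ$ of rate at least $1-\varepsilon$ has lists of size at most $p$, while every generator matrix of the same size over $\F_{p^r}$ has a list of size at least $p^r$.
\end{itemize}
\end{Cor}

\begin{proof}
If $L_G(R)\neq U$, then $I_G(R)\geq1$. So (i) follows from Theorem~\ref{thm:fields} and Markov's inequality.

For (ii), add to each packet $k$ positions that are never erased. Over $\ZZ$, use them to send $k$ further message symbols without coding. The lists still have size at most $p$, and the rate $(k+1)/(k+n)$ is at least $1-\varepsilon$ for large $k$.

Take any generator matrix over $\F=\F_{p^r}$ with $k+1$ rows. Some nonzero input $b(D)\in\F[D]^{k+1}$ gives the output zero in the $k$ added positions. After dividing by a power of $D$, we may assume that $b(0)\neq0$. Restricting the inputs to multiples of $b(D)$ gives an encoder $G'$ on the original positions, with message group $\F$. By (i), $L_{G'}(R)=\F$ for some $R$. The list of the given matrix for the corresponding pattern contains $\F\,b(0)$.
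\end{proof}

Next we consider exact recovery of a whole stream. A {\bf streaming code} has a finite message set $U$ and a finite alphabet $A$, with no group structure, and its packet $w^j\in A^n$ is an arbitrary function of $u^0,\dots,u^j$. Its {\bf rate} is $\log|U|/(n\log|A|)$. It {\bf corrects} a set $\mathcal E$ of erasure sequences with delay $T$ if, under each of them, every $u^j$ is determined by the symbols received up to time $j+T$. It is {\bf linear} if $U$ and $A$ are vector spaces over a finite field and the encoding functions are linear. They may vary with time.

\begin{Cor}\label{cor:stream}
For every prime $p$ there is a constant $C'>0$ with the following property. For every $T\geq1$ there are a length $n$, a set $\mathcal E$ of erasure sequences, and a streaming code of rate $1/(2n)$ that corrects $\mathcal E$ with delay $T$, such that every linear streaming code that does so has rate at most $C'\,T^{-1+1/p}/n$.
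\end{Cor}

\begin{proof}
Call a run of $T+1$ packets a burst if the positions received in it form a pattern of $\R_{4p}(p,p^2,T)$. Let $\mathcal E$ consist of the sequences in which all erasures lie in bursts, and consecutive bursts are separated by at least $T$ intact packets.

Use the simplex encoder over $\Z_{p^2}$, with inputs restricted to $\{0,\dots,p-1\}$. A block sent outside a burst is read at once from the position $g=1$. The first block of a burst is recovered by Lemma~\ref{lem:dec}. Any other block $u^j$ of a burst is read from the position $g=D^T$ of the intact packet $w^{j+T}$. The rate is $1/(2n)$.

Now take a linear streaming code that corrects $\mathcal E$, and write its packet at time $T$ as $w^T=\sum_{l=0}^TG^lu^{T-l}$. Let $G=(G^0,\dots,G^T,0,\dots)$. For a pattern $R=\{\tau\}\times Z$ of the channel, consider a single burst with this pattern that starts at time $T-\tau$, and let the earlier blocks be zero. The block $u^{T-\tau}$ must then be determined by the symbols $w^T_g$ with $g\in Z$. This means that $L_G(R)=0$. Hence $\log|U|=\bar I(G)$, and Theorem~\ref{thm:fields} applies.
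\end{proof}

We turn to arbitrary alphabets. For $h=4$, the simplex encoder is optimal over all of them, up to an error that vanishes as $T$ grows.

\begin{Thm}\label{thm:groups}
Let $m\geq2$ and $T\geq1$, and let $a$ be a positive divisor of $m$. For every finite abelian group $A$,
$$
\log|aA/mA|\ \leq\ \capa(\R_4(a,m,T),A)\ \leq\ \log|aA/mA|+2060\,m^3\,T^{-1/4}\log|A|.
$$
The upper bound also holds for $\bar I(G)$, for every encoder $G$ over $A$.
\end{Thm}

\begin{proof}
The lower bound is Lemma~\ref{lem:dec}. For the upper bound take $s=3$, $t=1$ and $c=(0,0,0,a)$. Write $[b_1,b_2,b_3]$ for the point mass at the vector with entry $b_i$ on the edge $(i,4)$, for $i=1,2,3$, and with zero on the other edges. We only use triples with sum $a$. So all defects at the vertex $4$ vanish, and the nonzero defects at $i\leq3$ are among the values of the marginal of $b_i$ at the nonzero elements of $\Z_m$.

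Let $\delta_b$ be the point mass at $b\in\Z_m$. For $0\leq j<m$ put
$$
\Delta_j=[j+1,0,a-j-1]-[j,1,a-j-1]+[0,1,a-1]-[1,0,a-1].
$$
The first marginal of $\Delta_j$ is $\delta_{j+1}-\delta_j-(\delta_1-\delta_0)$, and the other two are zero. Let
$$
\mu=[a,0,0]-\sum_{j=0}^{a-1}\Delta_j,\qquad\nu=\sum_{j=0}^{m-1}\Delta_j.
$$
The three marginals of $\mu$ are $\delta_0+a(\delta_1-\delta_0)$, $\delta_0$ and $\delta_0$. Those of $\nu$ are $-m(\delta_1-\delta_0)$, $0$ and $0$. So $\mu$ has mass $1$ and a single nonzero defect, equal to $a$. Likewise $\nu$ has mass $0$ and a single nonzero defect, equal to $-m$, at the same violation.

Lemma~\ref{lem:main} therefore applies with $\alpha=a$, $\lambda=m/a$, $h_0=1$ and $\ell<6m$. Since $(1-1/d)^\ell\geq1-\ell/d$ and $\bar I(G)\leq4\log|A|$, it gives
$$
\bar I(G)\leq\log|aA/mA|+\left(\frac{48m}{d}+\frac{256\,m^3d^3}{T+1}\right)\log|A|.
$$
For $d=\lceil(T+1)^{1/4}\rceil$, the bracket is at most $(48m+2048m^3)T^{-1/4}\leq2060\,m^3T^{-1/4}$.
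\end{proof}

\begin{Cor}\label{cor:order}
For finite abelian groups $A$ and $A'$, the following statements are equivalent:
\begin{itemize}
\item[(i)] $\capa(\R,A)\leq\capa(\R,A')$ for all channels $\R$, of all lengths and delays;
\item[(ii)] $A$ is isomorphic to a subgroup of $A'$.
\end{itemize}
In particular, of two nonisomorphic groups of the same order, each is strictly better than the other on some channel.
\end{Cor}

\begin{proof}
An encoder over a subgroup of $A'$ is an encoder over $A'$ with the same lists. So (ii) implies (i). Assume (i), and let $T\to\infty$ in Theorem~\ref{thm:groups}, with $a=p^{j-1}$ and $m=p^j$. We obtain
$$
|p^{j-1}A/p^jA|\leq|p^{j-1}A'/p^jA'|
$$
for all primes $p$ and all $j\geq1$. The logarithm to base $p$ of each side counts the cyclic summands of order at least $p^j$ in the $p$-part of the group. Hence, for every $k$, the $k$-th largest cyclic summand of the $p$-part of $A$ is no larger than that of $A'$. This gives (ii).
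\end{proof}

\section{Sharpness analysis}

We finish with two limits on the advantage of rings. The first rests on the usual passage to a code over the residue field, as in \cite{NS,CZ}. It shows that the exponent $r$ in Corollary~\ref{cor:lists}(ii) is the largest possible. It also shows that additive encoders gain nothing over alphabets of field type when all lists must have size one.

\begin{Thm}\label{thm:power}
Let $G$ be an encoder over $A$ whose message group $U$ has no element of order $p^{r+1}$, for any prime $p$. Then there is an encoder $\tilde G$ of the same length, over an alphabet of field type and order $|A|$ and with a message group of order $|U|$, such that
$$
|L_{\tilde G}(R)|\leq|L_G(R)|^r\qquad\text{for every pattern }R.
$$
If $G$ is a generator matrix over $\ZZ$, then one can take for $\tilde G$ its reduction modulo $p$, used over $\F_{p^r}$.
\end{Thm}

\begin{proof}
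By the primary decomposition we may assume that $U$ and $A$ are $p$-groups. For a $p$-group $B$ and $j\geq0$, put $B_j=p^jB\cap B[p]$. This is a vector space over $\Z_p$, and multiplication by $p^j$ identifies $B[p^{j+1}]/B[p^j]$ with $B_j$. So $\prod_j|B_j|=|B|$.

Homomorphisms preserve these subgroups. Hence $G$ restricts to an encoder $G_j$ over $A_j$ with message group $U_j$, and $L_{G_j}(R)\subseteq L_G(R)$. Since $U_j=0$ for $j\geq r$, the direct sum $\tilde G$ of the $G_j$ has the required properties. For a generator matrix over $\ZZ$, each of $G_0,\dots,G_{r-1}$ is its reduction modulo $p$, and $r$ copies of this reduction form the same matrix over $\F_{p^r}$.
\end{proof}

The second limit comes from time sharing. It shows that the exponent $1-1/p$ in Theorem~\ref{thm:fields} and Corollary~\ref{cor:stream} is within $1/p$ of the best possible.

\begin{Thm}\label{thm:delay}
Let $\F$ be a finite field with at least $n(T+1)$ elements. For every channel $\R$ of length $n$ and delay $T$, and every alphabet $A\neq0$,
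$$
\frac{\capa(\R,A)}{\log|A|}\leq(T+1)\,\frac{\capa(\R,\F^{T+1})}{\log|\F^{T+1}|}.
$$
Likewise, if a streaming code of length $n$ corrects a nonempty set $\mathcal E$ with delay $T$, then so does a linear streaming code with at least $1/(T+1)$ times its rate.
\end{Thm}

\begin{proof}
Let $\kappa$ be the smallest size of a pattern in $\R$. By Lemma~\ref{lem:chain}, the left-hand side is at most $\kappa$. Take a Reed--Solomon code over $\F$ of dimension $\kappa$ and length $n(T+1)$, with coordinate functions $f_{l,g}:\F^\kappa\to\F$, where $0\leq l\leq T$ and $g$ is a position. Let $U=\F^\kappa$ and
$$
w^j_g=\big(f_{0,g}(u^j),f_{1,g}(u^{j-1}),\dots,f_{T,g}(u^{j-T})\big)\in\F^{T+1},
$$
where blocks with negative index are zero. Any $\kappa$ symbols of $w^j,\dots,w^{j+T}$ contain $\kappa$ distinct coordinates of the Reed--Solomon codeword of $u^j$, and so they determine $u^j$. Hence $\capa(\R,\F^{T+1})\geq\kappa\log|\F|$, which proves the first statement.

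For the second, let $\kappa$ be the smallest number of symbols received in $T+1$ consecutive packets under a sequence of $\mathcal E$. Varying only the first message block of such a window shows that $|U|\leq|A|^\kappa$ for every code that corrects $\mathcal E$. So its rate is at most $\kappa/n$. The linear code above corrects $\mathcal E$ and has rate $\kappa/(n(T+1))$.
\end{proof}

We do not know the best exponent of $T$ for a fixed ring; for $\Z_4$ it lies between $1/2$ and $1$. Nor do we know whether a gap polynomial in $T$ can occur with packets of length polynomial in $T$.

\end{document}
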